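\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PA}{\mathbf{PA}}
\newcommand{\pa}{\mathbf{pa}}
\newcommand{\ND}{\mathbf{ND}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}

\title{Finite Causal de Finetti: On the Optimal Approximation of Exchangeable Data by Independent Causal Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The causal de Finetti theorem of Guo, T\'oth, Sch\"olkopf and Husz\'ar derives \textit{independent causal mechanisms (ICM)} from exchangeability and a set of conditional independences. It requires an infinite sequence. In this work, we prove a version for finite populations and determine its rate. Suppose the assumptions, together with a positivity condition, hold for $N$ units, and node $i$ has $a_i$ values and $m_i$ parent configurations. We first show that any $k$ units are within squared Hellinger distance $2\rho$ of an ICM-generative process, where
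$\rho=\sum_i (k^2m_i/N)\min\{1,a_im_i/N\}$.
The infinite theorem follows in the limit. We then prove a matching lower bound for every graph, all alphabet sizes and all $2\le k\le N$. The worst-case error is $\min\{1,\rho\}$, up to a factor that depends only on the maximum in-degree and is polynomial in it. For one cause with $m$ values and one effect with $a$ values, the error vanishes exactly when $N\gg km\min\{k,\sqrt a\}$. As a by-product, the bound $mk^2/N$ of Christandl and Toner for no-signalling distributions is optimal up to a constant.
\end{abstract}

\section{Introduction}

Many methods for learning from grouped data assume that the mechanisms of a causal model vary independently across groups. \citet{guo2023} gave this \textit{independent causal mechanism (ICM)} assumption a probabilistic foundation. Their causal de Finetti theorem starts from an infinite exchangeable sequence that satisfies conditional independences prescribed by a graph. It produces one latent parameter per mechanism, and these parameters are mutually independent.

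Groups are finite, however. The patients of a hospital may be exchangeable without being the start of any infinite exchangeable sequence, for example because a fixed number of them receive a treatment. For ordinary exchangeability this matters little. \citet{df1980} showed that $k$ out of $N$ exchangeable units are within total variation distance $k^2/(2N)$ of a mixture of i.i.d.\ sequences, whatever the state space. We ask how large a population must be for its \textit{mechanisms} to be nearly independent. The answer depends on the graph, and it can be exponential in the number of parents of a node. We make three contributions:

\begin{itemize}
\item \textbf{Finite causal de Finetti theorems} (\S\ref{sec:finite}) replace the infinite sequence by $N$ units and bound the error in relative entropy. The representation of \citet{guo2023} is the limit $N\to\infty$.
\item \textbf{Our main optimality theorem} (\S\ref{sec:opt}) shows that the rate is the right one for each graph and each choice of alphabets. For bounded in-degree, the upper and lower bounds differ by a constant.
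\item \textbf{Multi-environment data} (\S\ref{sec:multi}): we determine how many finite environments can be pooled before the data may become distinguishable from an ICM-generative process.
\end{itemize}

The upper bound combines a construction of \citet{ct2009} with an inequality of \citet{stam1978}. Most of the work lies in the lower bound. Section \ref{sec:disc} compares the results with earlier work, and the appendices contain the proofs.

\section{Preliminaries}

\subsection{The Causal Framework}

Let $\G$ be a directed acyclic graph (DAG) on $[d]=\{1,\dots,d\}$. We write $\PA_i$ for the parents of $i$, $\ND_i$ for its non-descendants, and $\overline{\ND}_i=\ND_i\setminus\PA_i$. Variable $i$ takes $a_i$ values, where $2\le a_i<\infty$. Put
\[
m_i=\prod_{j\in\PA_i}a_j,\qquad \Delta=\max\{2,|\PA_1|,\dots,|\PA_d|\},
\]
so that $m_i=1$ at a root. The value of variable $i$ on unit $n$ is $X_{i;n}$. A set in either index denotes the corresponding tuple, and $\PA_{i;n}$ denotes the values of the parents of $i$ on unit $n$. The marginal of a law $P$ on the first $k$ units is $P_k$.

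\begin{definition}[ICM-generative process \citep{guo2023}]
A law $Q$ is an \textbf{ICM-generative process} for $\G$ if there are probability measures $\nu_i$ on conditional probability tables $\theta_i$ such that, for all $k$,
\begin{equation}\label{eq:icm}
Q_k(x)=\int\prod_{n=1}^k\prod_{i=1}^d\theta_i(x_{i;n}\mid\pa_{i;n})\,d\nu_1(\theta_1)\cdots d\nu_d(\theta_d).
\end{equation}
We denote the set of these laws by $\mathcal M(\G)$.
\end{definition}

\subsection{Finite Exchangeability}

A law on $N$ units is \textit{exchangeable} if permuting the units leaves it unchanged. We compare laws by relative entropy $\KL$, total variation $\TV(P,Q)=\max_A|P(A)-Q(A)|$, and Hellinger distance $H$, where $H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. We use the standard inequalities
\begin{equation}\label{eq:dist}
2H^2\le\KL,\qquad H^2\le\TV\le\sqrt2H,\qquad \big|\sqrt{P(A)}-\sqrt{Q(A)}\big|\le\sqrt2H,
\end{equation}
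and Pinsker's inequality $2\,\TV^2\le\KL$. We also need one result on sampling.

\begin{theorem}[\citealp{stam1978}; see also \citealp{gjk2024}, Section 5]\label{thm:stam}
An urn contains $n\ge2$ balls of $c$ colours. Let $P$ and $Q$ be the laws of the colour sequence in $k\le n$ draws without and with replacement, respectively. Then
\[
\KL(P\|Q)\le\frac{(c-1)k(k-1)}{2(n-1)(n-k+1)}.
\]
\end{theorem}

\section{Finite Causal de Finetti Theorems}\label{sec:finite}

We begin with one cause and one effect. The next statement is the case $X\to Y$ of Theorems \ref{thm:upper} and \ref{thm:main}.

\begin{theorem}[Finite causal de Finetti -- bivariate]\label{thm:biv}
Let $X$ take $m\ge2$ values and $Y$ take $a\ge2$ values. Suppose the law $P$ of $(X_n,Y_n)_{n\le N}$ is such that
\begin{enumerate}
\item the pairs are exchangeable;
\item $Y_{[n]}\ind X_{n+1}\mid X_{[n]}$ for all $n<N$;
\item every value of $X_{[N]}$ has positive probability.
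\end{enumerate}
Put $\rho_Y=(k^2m/N)\min\{1,am/N\}$. Then there is an ICM-generative process $Q$ for $X\to Y$ with $\KL(P_k\|Q_k)\le4\rho_Y$ whenever $2\le k\le N/(2m)$.

Conversely, for all $m,a\ge 2$ and $2\le k\le N$, some such $P$ satisfies $H^2(P_k,Q_k)\ge c\min\{1,\rho_Y\}$ for every ICM-generative process $Q$ for $X\to Y$. The constant $c>0$ is absolute.
\end{theorem}

Informally, a mechanism must specify the response to all $m$ values of the cause at once. A population of $N$ units can devote only $N/m$ units to each value, so $N/m$ is its effective size. We now turn to general graphs.

\begin{definition}[Causally exchangeable population]\label{def:pop}
Let $\mathcal P_N(\G)$ be the set of laws on $N$ units such that
\begin{enumerate}
\item the units are exchangeable;
\item for all $i\in[d]$ and $n\le N$,
\[
X_{i;[n]}\ind\overline{\ND}_{i;[n]},\ND_{i;n+1}\mid\PA_{i;[n]},
\]
where $\ND_{i;n+1}$ is omitted if $n=N$;
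\item for all $i$, every value of $\PA_{i;[N]}$ has positive probability.
\end{enumerate}
\end{definition}

Conditions 1 and 2 are those of \citet{guo2023}, imposed on $N$ units only. The rate is
\begin{equation}\label{eq:rho}
\rho=\sum_{i=1}^d\rho_i,\qquad \rho_i=\frac{k^2m_i}{N}\min\Big\{1,\frac{a_im_i}{N}\Big\}.
\end{equation}

\begin{theorem}[Finite causal de Finetti -- multivariate]\label{thm:upper}
For every $P\in\mathcal P_N(\G)$ there is a $Q\in\mathcal M(\G)$ such that, for all $k\ge2$ with $2k\max_im_i\le N$,
\[
\KL(P_k\|Q_k)\le2\rho,\qquad \TV(P_k,Q_k)\le\min\Big\{\sqrt\rho,\ \frac{k^2}{N}\sum_im_i\Big\}.
\]
\end{theorem}

The restriction on $k$ holds automatically when $\rho<1/2$, because $2km_i>N$ implies $\rho_i\ge1/2$. Letting $N$ grow gives the exact representation.

\begin{corollary}[Infinite sequences]\label{cor:inf}
The law $P$ of an infinite sequence belongs to $\mathcal M(\G)$ if and only if $P_N$ lies in the closure of $\mathcal P_N(\G)$ for every $N$.
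\end{corollary}

Both results are proved in Appendix \ref{app:upper}.

\paragraph{The role of positivity} \citet{guo2023} do not state condition 3, but their proof conditions on arbitrary parent configurations. Some such condition is needed even for infinite sequences, as the classical triangle of \citet{specker1960} and \citet{vorobev1962} shows. Draw an ordered pair $(x,x')$ of distinct elements of $\{1,2,3\}$ uniformly. Then draw the units i.i.d.\ and uniformly from $\{(x,0),(x',1)\}$. Given $X_{[n+1]}$, the vector $Y_{[n]}$ is uniform on the two binary vectors with the same pattern of equalities as $X_{[n]}$. So conditions 1 and 2 hold. In a representation \eqref{eq:icm}, the three rows of the table of $Y$ would almost surely have pairwise disjoint supports in $\{0,1\}$, which is impossible.

\section{Optimality Result}\label{sec:opt}

Theorem \ref{thm:upper} uses one particular choice of the measures $\nu_i$, and it treats each node separately. A better choice could conceivably exploit the graph, since the parents of a node cannot have an arbitrary joint law. To rule this out, we study the worst-case error of the best approximation,
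\[
\Err(\G,k,N)=\sup_{P\in\mathcal P_N(\G)}\ \inf_{Q\in\mathcal M(\G)}H^2(P_k,Q_k).
\]

\begin{theorem}[Optimality Theorem]\label{thm:main}
There is an absolute constant $C$ such that, for every DAG $\G$, all alphabet sizes $a_i\ge2$ and all $2\le k\le N$,
\[
\Delta^{-C}\min\{1,\rho\}\ \le\ \Err(\G,k,N)\ \le\ 2\min\{1,\rho\}.
\]
If $\rho<1/2$, the same bounds hold with $\KL(P_k\|Q_k)$ in place of $H^2(P_k,Q_k)$.
\end{theorem}

See Appendix \ref{app:lower} for the proof. The ratio of the two bounds does not depend on $k$, $N$, the alphabets or the number of nodes.

The idea is as follows. Under \eqref{eq:icm}, the probability that two units with parent values $x,x'$ give the same nonzero response is an average of inner products of nonnegative vectors. We build a matrix of such probabilities that is far from this form, although every group of at most $t$ units can realize it. Here $t$ is a fraction $\Delta^{-O(1)}$ of $m_i$. We then hide about $\min\{a_i,N/m_i\}$ such groups in the population. Up to powers of $\Delta$, a sample of $k$ units meets some group twice with probability $\rho_i$, and this exposes the discrepancy.

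\paragraph{Finite causal de Finetti vs.\ finite de Finetti} The classical theorem has an error bound free of the state space. The causal theorem has none. With $k=2$, a binary effect and a cause taking $N$ values, the error stays above an absolute constant for every $N$. More generally, for bounded in-degree, \eqref{eq:dist} shows that the worst-case error tends to zero in total variation if and only if $\rho\to0$. For $X\to Y$ this means
\[
\frac{N}{km\min\{k,\sqrt a\}}\to\infty .
\]
If $am\ge N$, the two theorems also give the order of the total variation error for $X\to Y$, namely $\min\{1,k^2m/N\}$.

\paragraph{Binary variables} If all variables are binary, then
\[
\min\{1,\rho\}=\min\Big\{1,\ \frac{2k^2}{N^2}\sum_i4^{|\PA_i|}\Big\}.
\]
One node with $\lceil\log_2N\rceil$ parents therefore forces an error of at least $(\log N)^{-O(1)}$ for two units. The error in the classical theorem for the same two units is at most $1/N$.

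\section{Finite Populations in Multi-environment Data}\label{sec:multi}

Suppose that $n_{\rm env}$ independent environments each contain a population with law $P\in\mathcal P_N(\G)$, and that we observe $k$ units in each.

The identifiability argument of \citet{guo2023} involves only two units, so it still applies. Their faithfulness assumption implies that, for every edge $j\to i$ and every $S\subseteq[d]\setminus\{i,j\}$, both of the following statements fail:
\[
X_{j;1}\ind X_{i;1}\mid X_{S;1},\qquad X_{j;1}\ind X_{i;2}\mid X_{S\cup\{i\};1}.
\]
Condition 2 for a graph in which $i$ and $j$ are non-adjacent implies a statement of the first kind. For a graph containing $i\to j$, it implies one of the second kind. Hence $\G$ is the smallest graph for which condition 2 holds.

Our theorems say when the graph so identified can be read as a model with independent mechanisms. Since $1-H^2$ is multiplicative over independent copies, the worst-case error for the pooled data is $1-(1-\Err)^{n_{\rm env}}$. Theorem \ref{thm:main} and \eqref{eq:dist} give the following.

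\begin{corollary}
Along any sequence of problems with bounded in-degree,
\[
\sup_{P\in\mathcal P_N(\G)}\ \inf_{Q\in\mathcal M(\G)}\TV\big(P_k^{\otimes n_{\rm env}},Q_k^{\otimes n_{\rm env}}\big)\to0
\quad\text{if and only if}\quad n_{\rm env}\,\rho\to0 .
\]
\end{corollary}

\section{Discussion}\label{sec:disc}

\paragraph{Causal exchangeability} \citet{guo2024} study causal effects in ICM-generative processes, and \citet{reizinger2024} weaken the variability needed to identify the graph. Both work within the ICM representation. \citet{sadeghi2020} studies conditional independence in finitely exchangeable vectors and networks. We know of no earlier finite form of the causal de Finetti theorem.

\paragraph{Finite de Finetti theorems} A graph with one node is the classical setting of \citet{df1980}; see \citet{gjk2024} for bounds in relative entropy. The closest work is that of \citet{ct2009}, whose infinite counterpart is due to \citet{bl2009}. For a symmetric no-signalling distribution with $m$ inputs and $a$ outputs, Christandl and Toner bound the error by
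\[
\min\{2kma^m/N,\ mk(k-1)/N\}
\]
in a norm that allows more general measurements than fixed inputs. For fixed inputs, which is all the causal problem needs, Appendix \ref{app:upper} reduces the factor $a^m$ to $\sqrt a$. Our lower bound, with the effect as the only target node in Appendix \ref{app:assemble}, shows that their second term is optimal up to a constant among bounds that do not involve $a$.

\citet{bh2013} remove the dependence on $m$ when the inputs have a fixed product law. By Theorem \ref{thm:biv}, this is impossible when the law of the cause varies between environments. Recent finite theorems treat convex bodies \citep{zeiss2026} and quantum states and channels \citep{jeronimo2026,ye2026}.

\paragraph{Relations to constraint satisfaction} Our locally consistent distributions come from the method of \citet{grigoriev2001} and \citet{schoenebeck2008}, applied to the codes of \citet{tanner1981} and \citet{ss1996}. \citet{hnw2019} use such instances to prove limitations of hierarchies for separable states. Encoding discrete constraints by completely positive matrices is a standard idea in optimization \citep{burer2009}. The causal problem adds three requirements. The constraints must be probed by mutually independent parents, the loss must scale correctly with $k$ and $a_i$, and the losses at different nodes must add up.

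\paragraph{Conclusion} Independent mechanisms approximate a finite causally exchangeable population at the rate \eqref{eq:rho}, and this rate is optimal for every graph up to a polynomial in the in-degree. We do not know whether that polynomial can be replaced by a constant. In total variation we obtain the threshold for bounded in-degree, but for small alphabets we only place the rate between $\rho$ and $\sqrt\rho$.

\appendix

\section{Boxes and Factorization}

\begin{definition}[Box]
A \textbf{box} on $N$ units is a family of conditional distributions $K^{(n)}(y_{[n]}\mid x_{[n]})$, $n\le N$, of outputs given inputs. Each is invariant under simultaneous permutations of inputs and outputs, and
\[
\sum_{y_{n+1}}K^{(n+1)}(y_{[n+1]}\mid x_{[n+1]})=K^{(n)}(y_{[n]}\mid x_{[n]})\qquad(n<N).
\]
A \textbf{mixture box} has the form $L^{(n)}(y_{[n]}\mid x_{[n]})=\int\prod_{s\le n}\theta(y_s\mid x_s)\,d\nu(\theta)$.
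\end{definition}

Boxes are the symmetric no-signalling distributions of \citet{ct2009}. Equation \eqref{eq:icm} says that $Q_k$ is a product of mixture boxes, one for each node.

\begin{lemma}\label{lem:fact}
For every $P\in\mathcal P_N(\G)$ there are boxes $K_i$ such that
\begin{equation}\label{eq:fact}
P_n(x)=\prod_iK_i^{(n)}(x_{i;[n]}\mid\pa_{i;[n]})\qquad(n\le N).
\end{equation}
Conversely, for any boxes $K_i$, equation \eqref{eq:fact} defines a law in the closure of $\mathcal P_N(\G)$.
\end{lemma}

\begin{proof}
Let $K_i^{(n)}$ be the conditional law of $X_{i;[n]}$ given $\PA_{i;[n]}$. It is defined everywhere by condition 3 and symmetric by condition 1. It is consistent because condition 2 implies $X_{i;[n]}\ind\PA_{i;n+1}\mid\PA_{i;[n]}$. The chain rule in a topological order, with condition 2, gives \eqref{eq:fact}.

Conversely, \eqref{eq:fact} defines exchangeable laws. Summing out the last unit in reverse topological order shows that they are marginals of $P_N$. For $n<N$, sum out the descendants of $i$ from $P_{n+1}$, and then $X_{i;n+1}$. This shows that $X_{i;[n]}$ has conditional law $K_i^{(n)}(\cdot\mid\PA_{i;[n]})$ given $\ND_{i;[n+1]}$. For $n=N$, sum out only the descendants from $P_N$. So condition 2 holds. Finally, mix each $K_i$ with a small multiple of the box with i.i.d.\ uniform outputs. This ensures condition 3 and changes $P$ arbitrarily little.
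\end{proof}

\section{Proof of Finite Causal de Finetti}\label{app:upper}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume that some $k$ satisfies the restriction. Fix a box $K=K_i$ from Lemma \ref{lem:fact}, drop the index $i$, and put $N'=\lfloor N/m\rfloor$. Following \citet{ct2009}, give each input to a block of $N'$ units and draw their outputs from $K^{(mN')}$. Let $\theta(\cdot\mid x)$ be the empirical distribution of the outputs in block $x$. Let $\nu$ be the law of $\theta$ and $L$ the corresponding mixture box. Neither depends on $k$.

The law of the outputs is invariant under permutations within each block. Given $\theta$, the blocks are therefore independent uniform orderings of $m$ urns. Fix an input vector $x_{[k]}$ containing $k_x$ copies of each $x$. Then $K^{(k)}(\cdot\mid x_{[k]})$ is obtained by drawing $\theta\sim\nu$ and taking $k_x$ balls from urn $x$ without replacement. Drawing with replacement gives $L^{(k)}(\cdot\mid x_{[k]})$.

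Each urn has at most $\min\{a,N'\}$ colours. Convexity and additivity of relative entropy, with Theorem \ref{thm:stam}, give
\[
\KL\big(K^{(k)}(\cdot\mid x_{[k]})\,\big\|\,L^{(k)}(\cdot\mid x_{[k]})\big)
\le\frac{\min\{a,N'\}-1}{N'-1}\cdot\frac{k(k-1)}{2(N'-k+1)} .
\]
Since $N/m\ge2k\ge4$, both $N'-1$ and $N'-k+1$ are at least $N/(2m)$. The right side is thus at most $\min\{1,2am/N\}\,k^2m/N\le2\rho_i$. The total variation distance is at most the probability that some ball is drawn twice, which is at most $k^2/(2N')\le k^2m/N$.

Let $Q_k=\prod_iL_i^{(k)}$. The chain rule gives $\KL(P_k\|Q_k)\le2\rho$, and Pinsker's inequality gives $\TV\le\sqrt\rho$. Coupling the nodes in topological order gives $\TV\le\sum_ik^2m_i/N$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:inf}]
Necessity follows from Lemma \ref{lem:fact}. For sufficiency, note that the tuples $(\nu_1,\dots,\nu_d)$ form a weakly compact set on which $Q_k$ is continuous. Fix $k\ge2$ and let $N\to\infty$ in Theorem \ref{thm:upper}. It follows that the compact set of tuples with $Q_k=P_k$ is nonempty. These sets decrease in $k$, so they have a common point.
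\end{proof}

\section{Proof of the Optimality Result}\label{app:lower}

We write $A\lesssim B$, or $B\gtrsim A$, if $A\le\Delta^CB$ for an absolute constant $C$. Since $\Delta\ge2$, this absorbs absolute constants. The constants in $O(\cdot)$ are absolute.

\subsection{Expanders on product sets}

The \textit{defect} of a list of permutations $\tau_1,\dots,\tau_D$ of a finite set is the Euclidean operator norm of $f\mapsto D^{-1}\sum_cf\circ\tau_c$ on functions of mean zero.

There is an absolute constant $g$, divisible by $100$, such that every nonempty finite set has a list of $g$ permutations with defect at most $1/200$. Indeed, for fixed even $g_0\ge4$, a list of $g_0/2$ random permutations and their inverses has defect at most $(2\sqrt{g_0-1}+1)/g_0$ with probability tending to one as the set grows \citep{friedman2008}. For the finitely many remaining sizes, the list of all cyclic shifts has defect zero. Repeating the lists makes their lengths equal.

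Fix such a \textit{basic list} for every set. Two elements are \textit{neighbours} if they are equal or a permutation in the basic list maps one to the other. On a product $V=V_1\times\dots\times V_\Delta$, whose factors may be singletons, write $v\sim v'$ if $v$ and $v'$ agree outside one coordinate and are neighbours in that coordinate. In particular $v\sim v$. We call the elements of $V$ \textit{sites}. Put $D=g^{1+\lceil\log_2\Delta\rceil}$, so that $D\lesssim1$.

\begin{lemma}\label{lem:exp}
There is a list $\tau_1,\dots,\tau_D$ on $V$ with defect at most $1/100$ such that each $\tau_c$ acts on each coordinate by a member of its basic list.
\end{lemma}

\begin{proof}
We use the derandomization idea of \citet{rv2005}. Add singleton factors until their number is a power of two, and merge the factors in pairs. Suppose two sets have lists $(\tau'_c)$ and $(\tau''_c)$ of length $D'$ and defect at most $1/100$. Let $A_c$ and $B_c$ be the corresponding orthogonal operators, with averages $\bar A$ and $\bar B$. Let $\pi_1,\dots,\pi_g$ be the basic list of $[D']$. On the product, take the $gD'$ permutations $(\tau'_c,\tau''_{\pi_s(c)})$. Their averaging operator is
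\[
\bar A\otimes\bar B+\frac1{D'}\sum_{c,c'}F_{cc'}A_c\otimes B_{c'},\qquad\|F\|\le1/200,
\]
where $F$ is the averaging matrix of $(\pi_s)$ minus the matrix with entries $1/D'$. The second term has norm at most $1/200$, because for unit vectors $f,f'$,
\[
\Big|\sum_{c,c'}F_{cc'}\big\langle(A_c^{\top}\otimes I)f,(I\otimes B_{c'})f'\big\rangle\Big|\le\|F\|D'.
\]
On functions of one factor only, the operator acts as $\bar A$ or $\bar B$. The tensor product of the two mean-zero spaces is also invariant, and there the norm is at most $10^{-4}+1/200<1/100$. So the bound on the defect survives all $\lceil\log_2\Delta\rceil$ rounds of merging.
\end{proof}

\subsection{Locally consistent distributions}

Let $n=|V|\ge4\cdot10^4$ and $p=D/4$. The binary entropy of $1/25$ is less than $1/4$, so a Hamming ball of radius $s/25$ in $\F^s$ has fewer than $2^{s/4}$ points. We can therefore choose $\gamma_1,\dots,\gamma_D\in\F^p$ greedily so that any $D/25$ of them are linearly independent.

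Form a bipartite multigraph with vertex set $W=V\times\{0,1\}$ and edge set $E=V\times[D]$. The edge $(v,c)$ has \textit{colour} $c$ and joins $(v,0)$ to $(\tau_cv,1)$. Every vertex meets each colour once. For $\beta\in\F^E$ and unknowns $z_w\in\F^p$, consider one equation for each edge $e$ with ends $w,w'$ and colour $c$:
\begin{equation}\label{eq:xor}
\langle\gamma_c,z_w\rangle+\langle\gamma_c,z_{w'}\rangle=\beta_e .
\end{equation}
A family of distributions indexed by sets is \textit{consistent} if the distribution for a subset is always the marginal of that for the larger set.

\begin{lemma}\label{lem:xor}
There is a $\beta$ with the following two properties.
\begin{enumerate}
\item Every assignment $z$ violates at least $n$ equations.
\item There is a consistent family of distributions $\lambda_U$ on $(\F^p)^U$, for $U\subseteq W$ with $|U|\le n/10^4$, under which every equation with both ends in $U$ holds almost surely.
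\end{enumerate}
\end{lemma}

\begin{proof}
There are $2^{2np}=2^{|E|/2}$ assignments. The balls of radius $|E|/25$ around their vectors of left-hand sides cover fewer than $2^{3|E|/4}$ points. Choose $\beta$ outside these balls. As $|E|/25\ge n$, property 1 holds.

Identify $f\in\F^E$ with a set of edges. Let $(\partial f)_w$ be the sum of $\gamma_c$ over the colours of the edges of $f$ at $w$, and let $\operatorname{supp}\partial f$ be the set of vertices where this is nonzero. We claim that
\begin{equation}\label{eq:conf}
|f|\le|E|/2500\quad\Longrightarrow\quad|f|\le2D\,|\operatorname{supp}\partial f| .
\end{equation}
Let $S_0$ and $S_1$ be the sets of vertices on the two sides that meet more than $D/25$ edges of $f$. Each has size at most $25|f|/D$. By Lemma \ref{lem:exp}, the number of edges between them is at most
\[
\frac{D|S_0||S_1|}{n}+\frac{D}{100}\sqrt{|S_0||S_1|}\le\frac{625|f|^2}{|E|}+\frac{|f|}4\le\frac{|f|}2 .
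\]
Every other edge of $f$ has an end that meets between $1$ and $D/25$ edges of $f$. Such an end lies in $\operatorname{supp}\partial f$, which proves \eqref{eq:conf}.

For $|U|\le n/10^4$ put
\[
F_U=\{f:\ |f|\le|E|/5000,\ \operatorname{supp}\partial f\subseteq U\}.
\]
If $f,f'\in F_U$, then \eqref{eq:conf} gives $|f+f'|\le2D|U|\le|E|/5000$. So $F_U$ is a linear space, and by \eqref{eq:conf} the map $\partial$ is injective on it. Hence the equations $\langle\partial f,z\rangle=\langle f,\beta\rangle$, $f\in F_U$, have a solution $z\in(\F^p)^U$. Let $\lambda_U$ be uniform on the solutions.

For $y$ supported in $U$, the mean of $(-1)^{\langle y,z\rangle}$ under $\lambda_U$ is $(-1)^{\langle f,\beta\rangle}$ if $y=\partial f$ for some $f$ with $|f|\le|E|/5000$. Otherwise it is zero. This description does not involve $U$, so the family is consistent. If both ends of $e$ lie in $U$, then $\{e\}\in F_U$, which gives \eqref{eq:xor}.
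\end{proof}

We next express this system through second moments between nearby sites. A matrix is \textit{completely positive} if it equals $\int uu^\top d\pi(u)$ for a finite measure $\pi$ on vectors with nonnegative entries.

\begin{lemma}\label{lem:cp}
There is an integer $\ell$, depending only on $\Delta$ and with $2^\ell\lesssim1$, such that the following holds. Let $\Omega=V\times\{0,1\}^\ell$ and $t=\lfloor n/(2\cdot10^4)\rfloor\ge2$. For $x,x'\in\Omega$, write $x\sim x'$ if their sites are so related. There is a consistent family of distributions $\mu_A$ of vectors $u\in\{0,1\}^A$, for $A\subseteq\Omega$ with $|A|\le t$, whose moments $M_{xx'}=\E[u_xu_{x'}]$ satisfy
\[
\sum_{x\sim x'}|\Gamma_{xx'}-M_{xx'}|\gtrsim n
\]
for every completely positive matrix $\Gamma$.
\end{lemma}

\begin{proof}
\textit{Construction.} We place \textit{registers} at the sites. Each has a \textit{content} in $\F^2$, which is a function of $z$.
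\begin{itemize}
\item For each vertex $w\in\{(v,0),(v,1)\}$ and each $q\in[p]$, a \textit{source} register at $v$ has content $(z_w(q),0)$.
\item Each edge $e=(v,c)$ has a \textit{chain} of $2p+\Delta$ registers. The content of each is a summand, together with the total of the summands so far. The first $p$ registers lie at $v$ and have summands $\gamma_c(q)z_{(v,0)}(q)$. The next $\Delta$ have summand zero; the $j$-th of them lies at the site that agrees with $\tau_cv$ in the first $j$ coordinates and with $v$ in the rest. The last $p$ lie at $\tau_cv$ and have summands $\gamma_c(q)z_{(\tau_cv,1)}(q)$.
\end{itemize}
For a fixed colour and position in the chain, the map from $v$ to the site is a bijection. So every site holds $2p+D(2p+\Delta)\lesssim1$ registers. Add constant registers to raise this number to the next power of two, $B=2^{\ell-2}$.

Identify the points of $\Omega$ at a site with the pairs $(R,\alpha)$, where $R$ is a register at that site and $\alpha\in\F^2$. Let $u_{R,\alpha}$ indicate that $R$ has content $\alpha$. A register depends on at most two vertices, so Lemma \ref{lem:xor} induces the consistent family $\mu_A$.

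The \textit{checks} of a chain require three things: each summand has its prescribed value, given the source registers; each total equals the summand plus the previous total, which is initially zero; and the last total is $\beta_e$. A check involves a chain register $R$ and a register $R'\sim R$, possibly $R$ itself. If the contents $\alpha,\alpha'$ fail a check, then $M_{(R,\alpha),(R',\alpha')}=0$.

\textit{A nonnegative quadratic form.} For $u\in[0,\infty)^\Omega$ put $\omega_R=\sum_\alpha u_{R,\alpha}$ and
\[
\Phi=\sum_{R\sim R'}\Big[(\omega_R-\omega_{R'})^2+\sum_{\alpha,\alpha':\,M_{(R,\alpha),(R',\alpha')}=0}u_{R,\alpha}u_{R',\alpha'}\Big],
\]
where the outer sum is over ordered pairs. We claim that $\sum_R\omega_R^2\lesssim\Phi$.

Give each register a content $\alpha$ that maximizes $u_{R,\alpha}$, so that $u_{R,\alpha}\ge\omega_R/4$. Read an assignment $z$ from the first bits of the source registers. It violates at least $n$ equations, so at least $n$ chains fail a check. For a failed check on $(R,R')$, the bracket above is at least
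\[
(\omega_R-\omega_{R'})^2+\omega_R\omega_{R'}/16\ge\omega_R^2/32 .
\]
The chains are disjoint, so there is a set $\mathcal R$ of $n$ registers with $\sum_{R\in\mathcal R}\omega_R^2\le32\Phi$.

Choose one register at each site $v$. Call its weight $\phi(v)$, and let $\bar\phi$ be the mean of $\phi$. Then
\[
\sum_v(\phi(v)-\bar\phi)^2\le\frac1D\sum_{c,v}(\phi(v)-\phi(\tau_cv))^2\le\Delta^2\Phi .
\]
The first inequality holds because the defect is at most $1/2$. For the second, move from $v$ to $\tau_cv$ one coordinate at a time and apply Cauchy--Schwarz; for a fixed colour and step, different $v$ give different ordered pairs of related sites. It follows that
\[
\Sigma:=\sum_R(\omega_R-\bar\phi)^2\le2\Phi+2B\Delta^2\Phi .
\]
Summing over $\mathcal R$ gives $n\bar\phi^2\le64\Phi+2\Sigma$. Therefore $\sum_R\omega_R^2\le2Bn\bar\phi^2+2\Sigma\lesssim\Phi$, as claimed.

\textit{Separation.} For some $\Lambda\lesssim1$, the form
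\[
\Lambda\Phi-\sum_R\omega_R^2=\sum_{x\sim x'}\Psi_{xx'}u_xu_{x'}
\]
is thus nonnegative for $u\ge0$. Hence $\sum\Psi_{xx'}\Gamma_{xx'}\ge0$. Each register is related to at most $B(2g\Delta+1)$ registers, so $|\Psi_{xx'}|\lesssim1$. On the other hand, $\sum_{\alpha,\alpha'}M_{(R,\alpha),(R',\alpha')}=1$ for all $R,R'$, which gives $\sum\Psi_{xx'}M_{xx'}=-Bn$. Subtracting the two sums proves the lemma.
\end{proof}

\subsection{Lower bounds for one mechanism}

Let the output alphabet be $\{0,\dots,a-1\}$. Give $r$ units the input $x$ and $r$ further units the input $x'$, where $2\le2r\le N$. For a box $K$ and a mixture box $L$, let $h(x,x')$ be the squared Hellinger distance between the resulting output laws. Let $Z$ count the pairs of units, one from each half, that have the same nonzero output.

Let $\nu$ be the mixing measure of $L$, and put $\eta_x=(r\theta(y\mid x))_{y\ne0}$. In the expansion of $Z^2$, two pairs are equal, share one unit, or are disjoint. This gives
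\begin{equation}\label{eq:mom}
\E[Z\mid\theta]=\langle\eta_x,\eta_{x'}\rangle,\qquad
\E[Z^2\mid\theta]\le\langle\eta_x,\eta_{x'}\rangle(1+\|\eta_x\|)(1+\|\eta_{x'}\|),
\end{equation}
where the norm is Euclidean. For $x=x'$, Cauchy--Schwarz then gives
\begin{equation}\label{eq:pz}
\Pr(Z\ge1\mid\theta)\ge\Big(\frac{\|\eta_x\|}{1+\|\eta_x\|}\Big)^2 .
\end{equation}

The first lemma serves nodes with few parent configurations.

\begin{lemma}\label{lem:small}
Let $1\le b\le\min\{a-1,N\}$ and $\sigma=r^2b/N^2\le1$. Let $K$ ignore its inputs and output a uniformly random ordering of $1,\dots,b$ and $N-b$ zeros. Then $h(x,x)\ge\sigma/72$ for every mixture box $L$ and every $x$.
\end{lemma}

\begin{proof}
Write $h=h(x,x)$. Under $K$ we have $Z=0$, so $L(Z\ge1)\le2h$ by \eqref{eq:dist}. By \eqref{eq:pz}, $\int\min\{1,\|\eta_x\|\}^2d\nu\le8h$.

Let $S$ count the outputs in $[b]$ among the first $r$ units, and put $\xi=\min\{1,S/\sqrt b\}$. Since $\E[S\mid\theta]\le\sqrt b\,\|\eta_x\|$, we have $\E_L\xi\le\sqrt{8h}$. Under $K$,
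\[
\E_KS/\sqrt b=\sqrt\sigma,\qquad \E_KS^2/b\le r/N+\sigma\le2\sqrt\sigma .
\]
The inequality $\min\{1,s\}\ge s-s^2/4$ gives $\E_K\xi\ge\sqrt\sigma/2$. Finally, $|\E_K\xi-\E_L\xi|\le\sqrt{2h}$, so $\sqrt\sigma/2\le3\sqrt{2h}$.
\end{proof}

Now take $\Omega$, $t$ and $\mu$ from Lemma \ref{lem:cp}, and let $1\le b\le a-1$ with $bt\le N$. The \textit{group box} $K$, with inputs in $\Omega$, is defined as follows. Choose $b$ disjoint, numbered groups of $t$ units uniformly at random. Independently for each group $j$, draw $u^j\sim\mu_A$, where $A$ is the set of inputs in that group. A unit of group $j$ with input $x$ outputs $j\cdot u^j_x$. All other units output zero. Consistency of $\mu$ makes $K$ a box.

\begin{lemma}\label{lem:large}
There is an $\varepsilon\in(0,1/2]$, depending only on $\Delta$ and with $\varepsilon\gtrsim1$, such that the following holds. Let $K$ be the group box, let $L$ be any mixture box, and suppose that
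\[
\sigma:=r^2\frac{bt(t-1)}{N(N-1)}\le\varepsilon^4 .
\]
Call $x\in\Omega$ \textbf{bad} if $h(x,x')>\varepsilon^2\sigma$ for some $x'\sim x$, and \textbf{good} otherwise. Then the number of bad points is $\gtrsim n$.
\end{lemma}

\begin{proof}
\textit{Collisions under $K$.} Two given units share a group with probability $\sigma/r^2$, so $\E_KZ=\sigma M_{xx'}$. If $r=1$, then $Z(Z-1)=0$. Otherwise $N\ge4$. Given that two units share a group, a third lies in that group with probability at most $t/N$. A disjoint pair shares a group with conditional probability at most $bt(t-1)/((N-2)(N-3))\le6\sigma/r^2$. Since $(rt/N)^2\le2\sigma$,
\[
\E_KZ(Z-1)\le2\sigma\,rt/N+6\sigma^2\le9\sigma^{3/2}\le9\varepsilon^2\sigma .
\]
Thus $K(Z\ge2)=O(\varepsilon^2\sigma)$ and $K(Z\ge1)=\sigma M_{xx'}+O(\varepsilon^2\sigma)$. If $x$ is good and $x'\sim x$, the last inequality in \eqref{eq:dist} gives
\begin{equation}\label{eq:L}
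L(Z\ge2)=O(\varepsilon^2\sigma),\qquad L(Z\ge1)=\sigma M_{xx'}+O(\varepsilon\sigma).
\end{equation}

\textit{Large norms are rare.} If $\|\eta_x\|>1$, then $r\ge2$. The experiment with $x'=x$ then contains two disjoint experiments with $\lfloor r/2\rfloor\ge r/3$ units in each half. Given $\theta$ they are independent, and by \eqref{eq:pz} each has a collision with probability at least $1/16$. So \eqref{eq:L} implies
\begin{equation}\label{eq:heavy}
\nu(\|\eta_x\|>1)=O(\varepsilon^2\sigma)\qquad\text{for good }x.
\end{equation}

\textit{A completely positive matrix.} Put $\tilde\eta_x=\eta_x$ if $x$ is good and $\|\eta_x\|\le1$, and $\tilde\eta_x=0$ otherwise. The matrix
\[
\Gamma_{xx'}=\sigma^{-1}\int\langle\tilde\eta_x,\tilde\eta_{x'}\rangle\,d\nu
\]
is completely positive. Let $x\sim x'$ both be good, and let $I$ indicate that $\|\eta_x\|\le1$ and $\|\eta_{x'}\|\le1$. By \eqref{eq:mom}, $\E_L[ZI]=\sigma\Gamma_{xx'}$ and $\E_L[Z^2I]\le4\sigma\Gamma_{xx'}$. Using \eqref{eq:heavy} on the left and Cauchy--Schwarz on the right,
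\[
L(Z\ge1)-O(\varepsilon^2\sigma)\le\sigma\Gamma_{xx'}\le L(Z\ge1)+\sqrt{4\sigma\Gamma_{xx'}\,L(Z\ge2)} .
\]
With \eqref{eq:L}, this first gives $\Gamma_{xx'}=O(1)$ and then $|\Gamma_{xx'}-M_{xx'}|=O(\varepsilon)$. If $x$ or $x'$ is bad, then $\Gamma_{xx'}=0$ and the difference is at most one.

Each point is related to at most $J=2^\ell(2g\Delta+1)\lesssim1$ points. Lemma \ref{lem:cp} therefore gives, for an absolute constant $C_1$,
\[
\Delta^{-C_1}n\le2J\cdot\#\{\text{bad points}\}+O(\varepsilon)J2^\ell n .
\]
Choose $\varepsilon\gtrsim1$ so that the last term is at most half the left side.
\end{proof}

\subsection{From one mechanism to the graph}\label{app:assemble}

The next lemma is a discrete form of the Hellinger process argument; see \citet[Chapters IV and V]{js2003}.

\begin{lemma}\label{lem:chain}
Let $P_k=\prod_iK_i^{(k)}$ and $Q_k=\prod_iL_i^{(k)}$ factorize as in \eqref{eq:fact}. Let $h_i$ be the squared Hellinger distance between $K_i^{(k)}(\cdot\mid\PA_{i;[k]})$ and $L_i^{(k)}(\cdot\mid\PA_{i;[k]})$. Then
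\[
\E_P\min\Big\{1,\sum_ih_i\Big\}\le4H^2(P_k,Q_k).
\]
\end{lemma}

\begin{proof}
The sum of $e^{h_i}(K_i^{(k)}L_i^{(k)})^{1/2}$ over $x_{i;[k]}$ is $e^{h_i}(1-h_i)\le1$. Summing in reverse topological order gives $\sum_x\sqrt{P_kQ_k}\,\exp(\sum_ih_i)\le1$. As $e^s\ge1+s$, it follows that $\sum_x\sqrt{P_kQ_k}\sum_ih_i\le H^2$. Now multiply the inequality $P_k\le2\sqrt{P_kQ_k}+(\sqrt{P_k}-\sqrt{Q_k})^2$ by $\min\{1,\sum_ih_i\}$ and sum over $x$. Each term on the right contributes at most $2H^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\rho<1/2$, the upper bounds follow from Theorem \ref{thm:upper} and \eqref{eq:dist}. If $\rho\ge1/2$, use $H^2\le1$. It remains to prove the lower bound for $H^2$, which implies the one for $\KL$.

\textbf{Step 1: reduction to small $\rho$.} Dropping a unit maps $\mathcal P_{N+1}(\G)$ into $\mathcal P_N(\G)$, so $\Err$ is non-increasing in $N$. Doubling $N$ divides $\rho$ by a number between $2$ and $4$. It therefore suffices to prove $\Err\gtrsim\rho$ when $\rho\le\varepsilon^4$, with $\varepsilon$ from Lemma \ref{lem:large}. In this range $m_i\le N$ for all $i$. The numbers $b_i=\min\{a_i-1,\lfloor N/m_i\rfloor\}$ are then positive and satisfy
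\begin{equation}\label{eq:b}
\rho_i/2\le k^2b_im_i^2/N^2\le\rho_i .
\end{equation}

\textbf{Step 2: target nodes.} Call $i$ \textit{large} if $m_i\ge4\cdot10^4\cdot4^\ell$, and \textit{small} otherwise. Greedy colouring in a topological order colours $\G$ properly with $\Delta+1$ colours. So there is a set $T$ of pairwise non-adjacent \textit{targets}, all small or all large, with
\begin{equation}\label{eq:T}
\sum_{i\in T}\rho_i\gtrsim\rho .
\end{equation}
We shall choose boxes $K_i$, possibly after shrinking $T$ while keeping \eqref{eq:T}. Their product $P$ will have the following property for an absolute constant $C_2$: for every $Q\in\mathcal M(\G)$ and every $i\in T$,
\begin{equation}\label{eq:goal}
P\big(h_i\ge\Delta^{-C_2}\rho_i\big)\ge\Delta^{-C_2}.
\end{equation}

\textbf{Step 3: small targets.} Make every node outside $T$ constant. Give $i\in T$ the box of Lemma \ref{lem:small} with $b=b_i$, and take $r=\lfloor k/2\rfloor$. All units have the same parent configuration. Marginalization does not increase Hellinger distance, so $h_i\ge r^2b_i/(72N^2)$. Since $m_i\lesssim1$, \eqref{eq:b} gives \eqref{eq:goal}.

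\textbf{Step 4: large targets.} We first split the parent alphabets into sites and extra bits, in a way shared by all targets. Give each node $j$ exactly $\min\{\ell,\lfloor\log_2a_j\rfloor\}$ tokens. Since $\lfloor\log_2a_j\rfloor\ge\frac12\log_2a_j$, the parents of a large node hold between $\ell$ and $\ell\Delta$ tokens in total. Shrink $T$, keeping \eqref{eq:T}, so that this total has the same value $s$ for all targets.

Mark each token independently with probability $\ell/s$. The parents of a target hold exactly $\ell$ marked tokens with probability at least $1/(s+1)$, because $\ell$ is a mode of the binomial distribution. By averaging, we can fix a marking and shrink $T$ again, keeping \eqref{eq:T}, so that this holds for every target.

Let $\ell_j$ be the number of marked tokens at $j$. Take a set $V_j$ of size $\lfloor a_j/2^{\ell_j}\rfloor\ge a_j/4^{\ell_j}$, and identify $V_j\times\{0,1\}^{\ell_j}$ with part of the alphabet of $j$. The parent configurations of $i\in T$ then include
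\[
\Omega_i=\Big(\prod_{j\in\PA_i}V_j\Big)\times\{0,1\}^\ell .
\]
Its number of sites $n_i$ satisfies $m_i\ge n_i\ge m_i/4^\ell\ge4\cdot10^4$. Add singleton factors if $i$ has fewer than $\Delta$ parents. Give $i$ the group box on $\Omega_i$ with $b_i$ groups of size $t_i=\lfloor n_i/(2\cdot10^4)\rfloor$. This is possible because $b_it_i\le b_im_i\le N$. Treat all inputs outside $\Omega_i$ as one fixed point of $\Omega_i$.

Each node $j\notin T$ ignores its parents. It draws a uniform \textit{centre} $v_j\in V_j$ and, independently, is \textit{open} with probability $1/(\Delta+1)$. Let $O_j$ be the set of neighbours of $v_j$ if $j$ is open, and $\{v_j\}$ otherwise. The values of $j$ on the units are then i.i.d.\ uniform on $O_j\times\{0,1\}^{\ell_j}$.

Put $s_0=2^\ell(2g+1)$ and $r=\max\{1,\lfloor k/(3s_0)\rfloor\}$. Then $2r\le k$ and $r\gtrsim k$. Also $t_i\gtrsim m_i$. By \eqref{eq:b}, the parameter $\sigma_i$ of Lemma \ref{lem:large} satisfies $\rho_i\lesssim\sigma_i\le\rho_i\le\varepsilon^4$.

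Fix $Q$ and $i\in T$. By Lemma \ref{lem:large}, a fraction $\gtrsim1$ of the sites contain a bad point. At each such site, fix a bad point $x$ and a point $x'\sim x$ with $h(x,x')>\varepsilon^2\sigma_i$. The parents of $i$ lie outside $T$, so they are mutually independent. Consider three successive events.
\begin{enumerate}
\item The centres of the parents form such a site. This has probability $\gtrsim1$.
\item The open parents are exactly the coordinates, at most one, in which the sites of $x$ and $x'$ differ. This has conditional probability at least $1/(3(\Delta+1))$. The parent configurations are then i.i.d.\ uniform on a set of at most $s_0$ points that contains $x$ and $x'$.
\item The first $\lfloor k/2\rfloor$ units include at least $r$ with configuration $x$, and the next $\lfloor k/2\rfloor$ include at least $r$ with configuration $x'$. These two requirements are conditionally independent, and each has probability at least $1/s_0$. For $r=1$ this is clear. For $r>1$ the count is binomial with mean at least $k/(3s_0)\ge r$, so it is at least $r$ with probability at least $1/2$.
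\end{enumerate}
When all three occur, marginalizing to these $2r$ units gives $h_i\ge h(x,x')>\varepsilon^2\sigma_i\gtrsim\rho_i$. This proves \eqref{eq:goal}.

\textbf{Step 5: summing over the targets.} Since $\rho\le1$, we have $\min\{1,\sum_ih_i\}\ge\sum_{i\in T}\min\{h_i,\rho_i\}$. Lemma \ref{lem:chain}, \eqref{eq:goal} and \eqref{eq:T} give, for every $Q\in\mathcal M(\G)$,
\[
4H^2(P_k,Q_k)\ge\sum_{i\in T}\E_P\min\{h_i,\rho_i\}\gtrsim\rho .
\]
By Lemma \ref{lem:fact}, $P$ lies in the closure of $\mathcal P_N(\G)$. The Hellinger distance to a fixed set of laws is continuous, so $\Err(\G,k,N)\gtrsim\rho$.
\end{proof}

\end{document}
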